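# Inversion of the Chernoff inequality for random vectors with a zero-free tube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the moment generating function (MGF) of a random vector in $\mathbb R^d$ have no zeros in the tube $|\operatorname{Im}\lambda|<a$. Let also its logarithm have a bounded Hessian on $\mathbb R^d$, as it does for every bounded vector. We prove that each ball of radius $6d/a$ has probability at least the Chernoff expression at its centre, multiplied by an explicit factor of saddle-point type. The radius does not depend on the variance, and it is optimal in every dimension up to the factor 12. The main step shows that a Gaussian weight shrinks the zero-free tube no faster than a sphere moving by mean curvature.

## 1. Notations. Known results. Formulation of the problem.

Let $\xi$ be a random vector in $\mathbb R^d$ whose MGF

$$\Theta(\lambda)={\bf E}\,e^{(\lambda,\xi)},\qquad (\lambda,x)=\sum_j\lambda_jx_j,$$

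is finite on $\mathbb R^d$, and hence entire on $\mathbb C^d$. We write $\lambda=\theta+iy$ with real $\theta,y$. The norm $|\cdot|$ is Euclidean, $\Delta=\sum_j\partial^2/\partial\lambda_j^2$, and $Z$ is a standard Gaussian vector independent of $\xi$. Put

$$\phi(\theta)=\ln\Theta(\theta),\qquad \phi^*(x)=\sup_{\theta\in\mathbb R^d}\big((\theta,x)-\phi(\theta)\big).$$

The Chernoff inequality says that for every closed convex set $A$

$${\bf P}(\xi\in A)\le\exp\Big(-\inf_{x\in A}\phi^*(x)\Big).\tag{1.1}$$

Ostrovsky and Sirota [14] studied its inversion for $d=1$. They assumed either a lower bound for the MGF together with log-concavity of the tail, or a two-sided bound for the MGF. They concluded by asking for a version for random vectors.

**Under conditions on $\Theta$ alone, how small a neighbourhood of $x$ must carry a probability close to $e^{-\phi^*(x)}$?**

If $\nabla^2\phi\le\Sigma$ everywhere, the usual change of measure works for balls of radius of order $\sqrt{\operatorname{tr}\Sigma}$. The Hessian alone gives nothing better, as the variable equal to $\pm R$ with equal probabilities shows. The gap of this variable is visible in the complex domain, however: its MGF vanishes at $i\pi/(2R)$.

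**Definition 1.1.** For $a>0$, the vector $\xi$ belongs to the *Lee–Yang class* $LY_d(a)$ if

- (i) $\Theta(\lambda)\ne0$ whenever $|\operatorname{Im}\lambda|<a$;
- (ii) the Hessian $\nabla^2\phi$ is bounded on $\mathbb R^d$.

Condition (ii) holds for every bounded vector. The class is invariant under shifts, rotations, exponential tilts and independent sums. No density, lattice structure or log-concavity is assumed.

**The purpose of this article is to prove that for $\xi\in LY_d(a)$ with $\nabla^2\phi\le\Sigma$, and for every $x\in\mathbb R^d$,**

$${\bf P}\Big(|\xi-x|\le\frac{6d}{a}\Big)\ \ge\ \frac{e^{-\phi^*(x)}}{6\,\sqrt{\det\,(I+a^2\Sigma/d)}}.\tag{1.2}$$

This is Theorem 5.2. Theorem 4.1 is a companion bound whose factor involves only the variance at the saddle point. No positive bound holds for a radius below $d/(2a)$ (Proposition 6.1).

The closest earlier results known to us are the following.

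- Local limit theorems for large deviations of vectors are due to Richter [15] and, for general sequences with a non-vanishing analytic MGF, to Chaganty and Sethuraman [4]. They are asymptotic, the dimension is fixed, and a density or lattice condition is needed.
- Michelen and Sahasrabudhe [13] and Eremenko and Fryntov [9] deduce a normal approximation from a zero-free strip. The error is $O(1/(a\sigma))$ in the Kolmogorov distance, where $\sigma^2$ is the variance. The paper [13] also contains a multivariate central limit theorem.
- Gurvits [10] bounds a coefficient of a stable polynomial from below by its capacity, which in our notation is $e^{-\phi^*(x)}$. Where this applies it is more precise than (1.2), because it concerns a single point. It requires integer values and a much more special structure of the generating function.
- For a lattice, Banaszczyk's transference theorem [1] bounds the radius of an empty ball linearly in $d$. Up to the constant, it is a special case of our results (Example 6.2).

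Several tools are borrowed. The reflection in Section 2 comes from [13] and [9]. The motion of zeros under the heat equation goes back to de Bruijn [3], and the splitting of a multiple zero is used in one variable in [6]. The Gaussian weights are those of Eldan's localization [8], and Theorem 3.2 is modelled on the Li–Yau estimate [12].

## 2. Auxiliary estimates for one variable.

**Lemma 2.1.** Let $L$ be the MGF of a real random variable $\eta$, and $\psi=\ln L$. Suppose that $\psi(s)\le C(1+s^2)$ for real $s$, and that $L(z)\neq0$ for $|\operatorname{Im}z|<b$. Then:

**A.** $|L(i(b+u))|\le|L(i(b-u))|$ for $0\le u<b$.

**B.** $\psi^{(4)}(0)\ge-\dfrac{\pi^2}{2b^2}\,\psi''(0)$.

**C.** $\ln|L(iu)|\ge\dfrac{4b^2}{\pi^2}\,\psi''(0)\,\ln\cos\dfrac{\pi u}{2b}$ for $0\le u<b$.

**D.** If $\eta$ lies in an interval of length $D$, then $\psi''(0)\le\pi D/(4b)$.

**Proof.** The function $\psi$ is holomorphic in the strip, and $\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)$. On the real line $\psi(s)\ge s\,{\bf E}\eta$. Fix $0<c<b$. The Borel–Carathéodory inequality in discs with real centres gives $|\psi(z)|\le C_1(1+|z|^2)$ for $|\operatorname{Im}z|\le c$.

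Consider $L(z-2ic)/L(z)$ in the strip $0\le\operatorname{Im}z\le c$. Its modulus is at most 1 on the lower boundary. It equals 1 on the upper boundary, where $z-2ic=\bar z$. Inside it is at most $\exp(C_2(1+|z|^2))$. By the Phragmén–Lindelöf theorem it is at most 1 throughout, that is,

$$|L(s+i(c+u))|\le|L(s+i(c-u))|,\qquad s\in\mathbb R,\quad 0\le u\le c.\tag{2.1}$$

Letting $c\uparrow b$ gives A. Letting $u\downarrow0$ gives $\operatorname{Im}\psi'(s+ic)\ge0$.

Put $h=\pi/b$. The function $w\mapsto\psi'(h^{-1}\ln w)$ is holomorphic off $(-\infty,0]$ and real on $(0,\infty)$. Its imaginary part is non-negative in the upper half-plane. By the Nevanlinna representation [7, Chapter II] it equals

$$\alpha+\gamma w+\int_{(-\infty,0]}\Big(\frac1{r-w}-\frac r{1+r^2}\Big)\,n(dr),$$

where $\alpha\in\mathbb R$, $\gamma\ge0$, $n\ge0$ and $\int(1+r^2)^{-1}n(dr)<\infty$. Subtract the value at $w=1$, substitute $p=1/(1-r)$, and regard $\gamma$ as an atom at $p=0$. We obtain a finite measure $m\ge0$ on $[0,1]$ such that

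$$\psi'(z)=\psi'(0)+\int k_p(hz)\,m(dp),\qquad k_p(z)=\frac{e^z-1}{1-p+pe^z}.\tag{2.2}$$

Since $k_p'(0)=1$, the mass of $m$ is $\psi''(0)/h$. Direct computation gives

$$k_p'''(0)=1-6p(1-p)\ge-\frac12,$$

$$\operatorname{Im}k_p(iu)=\frac{\sin u}{|1-p+pe^{iu}|^2}\le2\tan\frac u2,\qquad 0\le u<\pi,$$

$$k_p(+\infty)-k_p(-\infty)=\frac1{p(1-p)}\ge4.$$

The first relation yields B. The second yields C after integration, because $\frac d{du}\ln|L(iu)|=-\operatorname{Im}\psi'(iu)$. The third yields D, because $\psi'(+\infty)-\psi'(-\infty)\le D$. Q.E.D.

## 3. Main result: zeros under a Gaussian weight.

Let $\xi\in LY_d(a)$, with $\nabla^2\phi\le\sigma^2I$. For $t\ge0$ put

$$\Theta_t(\lambda)={\bf E}\exp\big((\lambda,\xi)-t|\xi|^2/2\big),\qquad\phi_t(\theta)=\ln\Theta_t(\theta).$$

Then

$$\partial_t\Theta_t=-\tfrac12\Delta\Theta_t,\qquad\partial_t\phi_t=-\tfrac12\big(\Delta\phi_t+|\nabla\phi_t|^2\big).\tag{3.1}$$

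Let ${\bf P}_{t,\theta}$ be the probability with density $\exp((\theta,\xi)-t|\xi|^2/2)/\Theta_t(\theta)$ relative to ${\bf P}$. Under it $\xi$ has mean $\nabla\phi_t(\theta)$ and covariance $\nabla^2\phi_t(\theta)$. Since $\phi_t\le\phi$, every projection of $\xi$ under ${\bf P}_{t,\theta}$ satisfies the growth condition of Lemma 2.1.

Let $\mathcal K$ be the set of all *centred* laws which satisfy (i) and $\nabla^2\phi\le\sigma^2I$. We write $\Theta^\mu_t$ for the function $\Theta_t$ of a law $\mu$.

**Lemma 3.1.** The set $\mathcal K$ is weakly compact. The function $\Theta_t^\mu(\lambda)$ and its derivatives in $\lambda$ are continuous in $(\mu,t,\lambda)\in\mathcal K\times[0,\infty)\times\mathbb C^d$. For each $t\ge0$ and $\theta\in\mathbb R^d$ there are $\mu\in\mathcal K$, $m\in\mathbb R^d$ and $C>0$ such that

$$\Theta_t(\theta+z)=C\,e^{(z,m)}\,\Theta_t^\mu(z),\qquad z\in\mathbb C^d.\tag{3.2}$$

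**Proof.** The laws in $\mathcal K$ satisfy $\phi(\theta)\le\sigma^2|\theta|^2/2$. They are therefore tight, and all exponentials are uniformly integrable. This gives the continuity. The Hessian bound passes to weak limits, and so does (i), by Hurwitz's theorem.

Let $\theta'$ minimize the convex coercive function $|\theta'-\theta|^2/2+t\phi(\theta')$, and put $m=\nabla\phi(\theta')$. Then $\theta=\theta'+tm$, so

$$(\theta,\xi)-t|\xi|^2/2=(\theta',\xi)-t|\xi-m|^2/2+t|m|^2/2.$$

Hence (3.2) holds with $\mu$ the law of $\xi-m$ under ${\bf P}_{0,\theta'}$, which belongs to $\mathcal K$. Q.E.D.

**Theorem 3.1.** If $\xi\in LY_d(a)$ and $t\ge0$, then

$$\Theta_t(\lambda)\ne0\qquad\text{whenever}\qquad|\operatorname{Im}\lambda|^2+(d-1)\,t<a^2.\tag{3.3}$$

**Proof.** **1. The first contact.** Fix $0<r_0<a$ and $N>d-1$, and put $r(t)=\sqrt{r_0^2-Nt}$ for $0\le t\le r_0^2/N$. By (3.2), and since $r_0$ and $N$ are arbitrary, it is enough to show that the compact set

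$$\{(\mu,t,y):\ \mu\in\mathcal K,\ 0\le t\le r_0^2/N,\ |y|\le r(t),\ \Theta^\mu_t(iy)=0\}$$

is empty. Suppose it is not, and take a point $(\mu,t_0,y_0)$ of it with the least $t_0$. Then $t_0>0$ by (i), and $y_0\ne0$ because $\Theta^\mu_{t_0}(0)>0$.

Write $F_t=\Theta_t^\mu$, $F=F_{t_0}$ and $r=r(t_0)$. By (3.2) applied to $\mu$, the function $F_t$ with $t<t_0$ has no zero in the whole tube $|\operatorname{Im}\lambda|\le r(t)$. By Hurwitz's theorem $F$ has no zero in the open tube $|\operatorname{Im}\lambda|<r$. Hence $|y_0|=r$. After a rotation the zero is $\lambda_0=ire_d$, where $e_1,\dots,e_d$ is the standard basis.

**2. The zero is simple.** Let $P$, of degree $k\ge1$, be the lowest non-zero homogeneous term in the Taylor series of $F$ at $\lambda_0$. Since $|F(\lambda)|\le\exp(\sigma^2|\lambda|^2/2)$, we have

$$|F(\lambda_0+w)-P(w)|\le C|w|^{k+1}e^{C|w|^2},\qquad w\in\mathbb C^d.$$

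Also $F_{t_0-\tau}(\lambda)={\bf E}F(\lambda+\sqrt\tau Z)$ for $0<\tau<t_0$. Therefore, locally uniformly as $\tau\downarrow0$,

$$\tau^{-k/2}F_{t_0-\tau}(\lambda_0+\sqrt\tau\,z)\longrightarrow H(z):={\bf E}P(z+Z).\tag{3.4}$$

The polynomial $H$ has leading part $P$, so it is not identically zero.

For small $\tau$, the map $z\mapsto\lambda_0+\sqrt\tau z$ sends any given compact subset of the half-space $\operatorname{Im}z_d<0$ into the open tube of radius $r$. By Hurwitz's theorem $H$ has no zero in this half-space. For each $z_d$ with $\operatorname{Im}z_d<0$, it is thus a polynomial in $z_1,\dots,z_{d-1}$ without zeros, and so a constant. It follows that $H$ depends only on $z_d$, and $P=cz_d^k$ with $c\ne0$.

Now $H=c\,{\bf E}(z_d+Z_d)^k=c\,i^k\,He_k(-iz_d)$, where $He_k$ is the Hermite polynomial. Its zeros in $z_d$ are simple, purely imaginary and symmetric about the origin. None lies in the lower half-plane, so $k=1$. We may write

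$$F(\lambda_0+w)=c\Big(w_d+\tfrac12\sum_{j,l}q_{jl}\,w_jw_l+O(|w|^3)\Big).\tag{3.5}$$

**3. The normal direction.** The function $z\mapsto F(ze_d)/F(0)$ is an MGF which satisfies Lemma 2.1 with $b=r$. For small $u>0$, (3.5) gives

$$|F(\lambda_0\pm iue_d)|=|c|\,u\,\big(1\mp\tfrac u2\operatorname{Im}q_{dd}+O(u^2)\big).$$

So Lemma 2.1.A implies

$$\operatorname{Im}q_{dd}\ge0.\tag{3.6}$$

**4. The tangential directions.** Let $j<d$, and let $u$ be real and small. By the implicit function theorem, $F$ has a zero $\lambda_0+iue_j+w_de_d$ with $w_d=\frac12q_{jj}u^2+O(|u|^3)$. The squared norm of the imaginary part of this zero is

$$r^2+u^2\,(1+r\operatorname{Im}q_{jj})+O(|u|^3).$$

It must be at least $r^2$. Hence

$$\operatorname{Im}q_{jj}\ge-1/r,\qquad j<d.\tag{3.7}$$

**5. The velocity of the zero.** For $t$ near $t_0$, the function $F_t$ has a zero $\lambda_0+\zeta(t)e_d$, where $\zeta$ is differentiable and $\zeta(t_0)=0$. By (3.1) and (3.5), $\zeta'(t_0)=\frac12\sum_jq_{jj}$. By (3.6) and (3.7),

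$$\operatorname{Im}\zeta'(t_0)\ge-\frac{d-1}{2r}>-\frac N{2r}=r'(t_0).$$

Therefore $0<r+\operatorname{Im}\zeta(t)<r(t)$ for $t$ slightly smaller than $t_0$. This contradicts step 1. Q.E.D.

**Remark 3.1.** The radius in (3.3) solves $r'=-(d-1)/(2r)$. Up to the scale of time, this is the mean curvature flow of a sphere in $\mathbb R^d$. For $d=1$ the strip does not shrink at all.

From now on

$$T=\frac{a^2}{2d},\qquad\beta=\frac{\pi^2d}{4a^2},\qquad\text{so that}\quad\beta T=\frac{\pi^2}8.$$

The next estimate holds for all tilts, and the constant $\sigma$ does not enter it.

**Theorem 3.2.** If $\xi\in LY_d(a)$, then for all $\theta\in\mathbb R^d$ and $0<t\le T$

$$\Delta\phi_t(\theta)\le\frac dt+d\beta,\qquad\Delta\phi_T(\theta)\le\frac{4d^2}{a^2}.\tag{3.8}$$

**Proof.** We may assume that $\xi$ is not constant, so that $v:=\Delta\phi_t>0$. Applying $\Delta$ to (3.1) gives

$$\partial_tv+(\nabla\phi_t,\nabla v)=-\tfrac12\Delta^2\phi_t-\operatorname{tr}\big[(\nabla^2\phi_t)^2\big]\le-\tfrac12\Delta^2\phi_t-v^2/d.\tag{3.9}$$

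Let $t\le T$ and let $\omega$ be a unit vector. By Theorem 3.1, Lemma 2.1.B applies to $(\omega,\xi)$ under ${\bf P}_{t,\theta}$, with

$$b^2=a^2-(d-1)T=\frac{a^2(d+1)}{2d}.$$

Thus $\partial_\omega^4\phi_t\ge-\frac{\pi^2}{2b^2}\,\partial_\omega^2\phi_t$. The averages of $\partial_\omega^2$ and $\partial_\omega^4$ over the unit sphere are $\Delta/d$ and $3\Delta^2/(d(d+2))$. Hence

$$-\tfrac12\Delta^2\phi_t\le\frac{\pi^2(d+2)}{12b^2}\,v=\frac{\pi^2d\,(d+2)}{6a^2(d+1)}\,v\le\beta v.$$

By Lemma 3.1, $\nabla^2\phi_t$ is bounded on $[0,T]\times\mathbb R^d$. So through each point $(t,\theta)$ there passes a solution of $\dot\theta=\nabla\phi_t(\theta)$ defined on the whole of $[0,T]$. Along it $\dot v\le\beta v-v^2/d$, that is,

$$\frac d{dt}\,\frac1v\ \ge\ \frac1d-\frac\beta v.$$

Since $1/v>0$ at time zero, we get

$$v\le\frac dt\cdot\frac{\beta t}{1-e^{-\beta t}}.$$

The last fraction is at most $1+\beta t$. At $t=T$ it equals $1.74\ldots<2$. Q.E.D.

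## 4. Main result: lower bound for balls. Local approach.

Define

$$W_t(x)=\inf_{\theta\in\mathbb R^d}{\bf E}\exp\big((\theta,\xi-x)-t|\xi-x|^2/2\big),\qquad\text{so that}\quad W_0(x)=e^{-\phi^*(x)}.\tag{4.1}$$

The class $LY_d(a)$ is shift invariant. In the proofs we may therefore take $x=0$, and then $W_t(0)=\inf_\theta\Theta_t(\theta)$.

**Lemma 4.1.** If $\xi\in LY_d(a)$, then ${\bf P}(|\xi-x|\le6d/a)\ge\frac12W_T(x)$ for every $x$.

**Proof.** Let $x=0$ and $R=3d/a$. We may assume $W_T(0)>0$. Then $\phi_T$ is bounded below, and $\phi_T(\theta)+R|\theta|$ attains its minimum. At a minimum point $\theta$, the vector $m=\nabla\phi_T(\theta)$ satisfies

$$|m|\le R,\qquad(\theta,m)=-R|\theta|.$$

On the event $B=\{|\xi-m|\le R\}$ we consequently have $|\xi|\le2R$ and $(\theta,\xi)\le0$. By (3.8) and Chebyshev's inequality, ${\bf P}_{T,\theta}(B)\ge5/9$. Hence

$${\bf P}(|\xi|\le2R)\ge{\bf E}\big[e^{(\theta,\xi)-T|\xi|^2/2};\,B\big]\ge\tfrac59\,\Theta_T(\theta)\ge\tfrac12W_T(0).$$

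Q.E.D.

**Theorem 4.1.** Let $\xi\in LY_d(a)$ and $\theta_0\in\mathbb R^d$. Put $x=\nabla\phi(\theta_0)$ and $V=\operatorname{tr}\nabla^2\phi(\theta_0)$. Then

$${\bf P}\Big(|\xi-x|\le\frac{6d}a\Big)\ \ge\ \frac12\Big(1+\frac{5a^2V}{d^2}\Big)^{-d/2}e^{-\phi^*(x)}.\tag{4.2}$$

**Proof.** It is enough to treat $\xi+\varepsilon Z$, which lies in the same class. Indeed, for fixed $\theta_0$ the quantities $x$, $V$ and $\phi^*(x)=(\theta_0,x)-\phi(\theta_0)$ converge as $\varepsilon\to0$. The probability of a closed ball is upper semicontinuous under weak convergence.

So let $\xi$ have full support, and let $x=0$. Each $\phi_t$ is then coercive and has a positive definite Hessian. Its minimum point $\theta(t)$ depends smoothly on $t$. By (3.1) and (3.8),

$$-\frac d{dt}\ln W_t(0)=\tfrac12\Delta\phi_t(\theta(t))\le\frac d2\Big(\frac1t+\beta\Big),\qquad0<t\le T.\tag{4.3}$$

For small $t$ we use Jensen's inequality instead. Under ${\bf P}_{0,\theta_0}$ the vector $\xi$ has mean zero, and the mean of $|\xi|^2$ is $V$. Hence for every $\theta$

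$$\Theta_t(\theta)=W_0(0)\,{\bf E}_{0,\theta_0}\exp\big((\theta-\theta_0,\xi)-t|\xi|^2/2\big)\ge W_0(0)\,e^{-tV/2}.\tag{4.4}$$

Put $z=TV/d$. If $z\le1$, then (4.4) gives $\ln(W_0/W_T)\le dz/2$. If $z>1$, use (4.4) at $t=d/V$ and integrate (4.3) from there to $T$. This gives

$$\ln\frac{W_0}{W_T}\le\frac d2\Big(1+\ln z+\frac{\pi^2}8\Big).$$

We have $z\le\ln(1+10z)$ on $[0,1]$, and $1+\pi^2/8<\ln10$. So in both cases $W_T\ge(1+10z)^{-d/2}W_0$. Lemma 4.1 completes the proof. Q.E.D.

**Remark 4.1.** The constant in condition (ii) does not appear in (4.2). By the limiting argument above, (4.2) holds for every vector whose MGF is finite and is a pointwise limit on $\mathbb R^d$ of MGFs from $LY_d(a)$. Vectors with independent Poisson coordinates are an example, with $a=\pi$.

## 5. Main result: the saddle-point determinant. Global approach.

We now replace the trace by a determinant, using a bound for the Hessian which is valid at all points. The proof applies the maximum principle to $\ln|\Theta_t|$ in the complex tube. The phase of $\Theta_t$ contributes a term of the wrong sign, but this term vanishes at a minimum over $\operatorname{Re}\lambda$.

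For $0<u<1$ put

$$\kappa(u)=\frac{-2\ln\cos(\pi u/2)}{(\pi u/2)^2}.$$

The series of $-\ln\cos$ has non-negative coefficients. So $\kappa$ increases, and $\kappa(0+)=1$.

**Theorem 5.1.** Let $\xi\in LY_d(a)$ and $\nabla^2\phi\le\Sigma$ on $\mathbb R^d$. Let $0<\rho<a$ and $\kappa=\kappa(\rho/a)$. Then for all $x\in\mathbb R^d$ and $0\le t<\rho^2/d$

$$W_t(x)\ \ge\ \Big(1-\frac{d\,t}{\rho^2}\Big)\frac{e^{-\phi^*(x)}}{\sqrt{\det(I+\kappa t\Sigma)}}.\tag{5.1}$$

**Proof.** We may take $x=0$ and assume that $\xi$ has full support. Indeed, $\xi+\varepsilon Z$ has the Hessian bound $\Sigma+\varepsilon^2I$ and a smaller $\phi^*$. For each fixed $\theta$, the expectation in (4.1) converges as $\varepsilon\to0$.

**1. A comparison function.** Put $Q=\kappa\Sigma$, $Q_t=Q(I+tQ)^{-1}$ and

$$G(t,y)=\det(I+tQ)^{-1/2}e^{-(Q_ty,y)/2},\qquad\chi(t,y)=1-\frac{|y|^2+d\,t}{\rho^2}.$$

Both functions solve the heat equation $\partial_t=\frac12\Delta_y$, and

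$$(\nabla_yG,\nabla_y\chi)=2\rho^{-2}(Q_ty,y)\,G\ge0.$$

So $G\chi$ is a subsolution. Where $\chi>0$, the function $S=\ln(G\chi)\le0$ therefore satisfies

$$\partial_tS\le\tfrac12\big(\Delta_yS+|\nabla_yS|^2\big).\tag{5.2}$$

**2. The equation for the modulus.** By Theorem 3.1, $\Theta_t(\theta+iy)\ne0$ where $\chi(t,y)\ge0$. Write locally $\ln\Theta_t(\theta+iy)=U+i\Psi$. By (3.1), $\partial_t\Theta_t=\frac12\Delta_y\Theta_t$. By the Cauchy–Riemann equations, $\nabla_y\Psi=\nabla_\theta U$. Hence

$$\partial_tU=\tfrac12\big(\Delta_yU+|\nabla_yU|^2-|\nabla_\theta U|^2\big).\tag{5.3}$$

**3. The initial values.** Let $0<|y|<\rho$. Apply Lemma 2.1.C with $b=a$ to $(\xi,y/|y|)$ under ${\bf P}_{0,\theta}$. It gives

$$U(0,\theta,y)\ge\phi(\theta)-\tfrac12(Qy,y)\ge-\phi^*(0)+S(0,y).\tag{5.4}$$

For $y=0$ this is obvious.

**4. The minimum principle.** Fix $t_1<\rho^2/d$ and $\delta>0$. Consider $M=U-S+\delta t$ on the set

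$$0\le t\le t_1,\qquad\theta\in\mathbb R^d,\qquad\chi(t,y)>0.$$

By Lemma 3.1 and Theorem 3.1, the ratio $|\Theta_t(\theta+iy)|/\Theta_t(\theta)$ is bounded below there by a positive constant. Thus $U\ge\phi_t(\theta)-C\ge\phi_{t_1}(\theta)-C$. Since the support is full, $\phi_{t_1}$ is coercive. So $M\to+\infty$ as $|\theta|\to\infty$ or $\chi\to0$, and $M$ attains its minimum.

Suppose that the minimum occurs at some $t>0$. At that point

$$\partial_tM\le0,\qquad\nabla_\theta U=0,\qquad\nabla_yU=\nabla_yS,\qquad\Delta_yU\ge\Delta_yS.$$

But then (5.2) and (5.3) give $\partial_tM\ge\delta$, a contradiction. The minimum is therefore attained at $t=0$, and (5.4) shows that $M\ge-\phi^*(0)$ everywhere. Take $t=t_1$ and $y=0$, and let $\delta\to0$. Q.E.D.

**Theorem 5.2.** Let $\xi\in LY_d(a)$ and $\nabla^2\phi\le\Sigma$ on $\mathbb R^d$.

**A.** The inequality (1.2) holds for every $x\in\mathbb R^d$.

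**B.** Let $0<\rho<a$ and $s>d/\rho^2$. Let $p$ be the density of $\eta=\xi+\sqrt sZ$, and $\phi_\eta$ the logarithm of its MGF. Then for every $z\in\mathbb R^d$

$$p(z)\ \ge\ \Big(1-\frac d{s\rho^2}\Big)\frac{e^{-\phi_\eta^*(z)}}{(2\pi)^{d/2}\sqrt{\det\big(sI+\kappa(\rho/a)\Sigma\big)}}.\tag{5.5}$$

**Proof.** **A.** Take $t=T$ and $\rho^2=3a^2/4$ in (5.1). Then $1-dT/\rho^2=1/3$ and $\kappa=1.69\ldots<2$, so that $\kappa T\le a^2/d$. Apply Lemma 4.1.

**B.** Expand $|\xi-z|^2$ around an arbitrary point $x$. By (4.1),

$$p(z)=(2\pi s)^{-d/2}\,{\bf E}\,e^{-|\xi-z|^2/(2s)}\ge(2\pi s)^{-d/2}e^{-|z-x|^2/(2s)}\,W_{1/s}(x).$$

Use (5.1) and optimize in $x$. By Fenchel duality, $\inf_x\big(\phi^*(x)+|z-x|^2/(2s)\big)=\phi_\eta^*(z)$. Q.E.D.

**Remark 5.1.** For a Gaussian $\xi$ with covariance $\Sigma$ we may let $a\to\infty$ and then $\rho\to\infty$. The bound (5.5) then becomes an equality at every point.

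## 6. Consequences. Examples. Exactness of the estimates.

For bounded vectors the result can be stated as an alternative, with no further hypothesis.

**Corollary 6.1.** Let the support of $\xi$ have diameter $D<\infty$, and let $R>0$. Then either $\Theta$ has a zero with $|\operatorname{Im}\lambda|<6d/R$, or

$${\bf P}(|\xi-x|\le R)\ge\frac16\Big(1+\frac{5D}R\Big)^{-d/2}e^{-\phi^*(x)}\qquad\text{for all }x\in\mathbb R^d.\tag{6.1}$$

**Proof.** If there is no such zero, then $\xi\in LY_d(a)$ with $a=6d/R$. Apply Lemma 2.1.D to all projections of all tilts. It allows $\Sigma=\frac{\pi D}{4a}I$ in (1.2). Then $a^2\Sigma/d=\frac{3\pi D}{2R}I$, and $3\pi/2<5$. Q.E.D.

**Corollary 6.2.** If $\xi\in LY_d(a)$, then every point of the closed convex hull of its support lies within distance $2d/a$ of the support.

**Proof.** By continuity it is enough to treat a point $x$ of the relative interior. If an MGF is finite everywhere, the means of the tilted laws fill this relative interior [2, Chapter 9]. So $x$ is the mean of $\xi$ under some ${\bf P}_{T,\theta}$. By (3.8), ${\bf E}_{T,\theta}|\xi-x|^2\le4d^2/a^2$. Q.E.D.

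**Example 6.1 (dependent sums).** Let $\eta\in\{0,1\}^n$ be random. Suppose that its generating polynomial ${\bf E}\prod_kz_k^{\eta_k}$ does not vanish when all $z_k\neq0$ satisfy $|\arg z_k|<\alpha$. For any vectors $v_k\in\mathbb R^d$ with $|v_k|\le1$, the substitution $z_k=e^{(\lambda,v_k)}$ shows that $\xi=\sum_k\eta_kv_k$ belongs to $LY_d(\alpha)$.

One may take $\alpha=\pi/2$ for the edge indicators of a weighted random spanning tree [5]. The same holds for the indicators of unmatched vertices in the monomer–dimer model on any finite graph [11]. In these cases (6.1), with $R=4d$ and $D\le n$, gives

$${\bf P}\Big(\Big|\sum_k\eta_kv_k-x\Big|\le4d\Big)\ge\frac16\Big(1+\frac{5n}{4d}\Big)^{-d/2}e^{-\phi^*(x)}$$

for all $n$, $d$ and $x$. No arithmetic condition on the $v_k$ is needed.

**Example 6.2 (lattices).** Let $\Gamma\subset\mathbb R^d$ be a lattice of full rank. Let $\ell$ be the length of a shortest non-zero vector of the dual lattice $\Gamma^*$. Take ${\bf P}(\xi=x)$ proportional to $e^{-|x|^2/(2s)}$ on $\Gamma$. Poisson summation gives

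$$\Theta(\lambda)=C\,e^{s(\lambda,\lambda)/2}\sum_{w\in\Gamma^*}\exp\big(-2\pi is(\lambda,w)-2\pi^2s|w|^2\big).$$

Fix $a<\pi\ell$. For $|\operatorname{Im}\lambda|\le a$, the term with index $w\ne0$ has modulus at most $\exp(-2\pi s|w|(\pi|w|-a))$. For large $s$ these bounds sum to less than 1, which proves (i). On $\mathbb R^d$ the series is positive and periodic, which proves (ii).

Letting $a\uparrow\pi\ell$ in Corollary 6.2, we find that the covering radius of $\Gamma$ is at most $2d/(\pi\ell)$. This is Banaszczyk's theorem [1], with the constant $2/\pi$ in place of his $1/2$. Corollary 6.2 thus extends that theorem from lattices to the supports of all laws in $LY_d(a)$.

**Proposition 6.1.** Let $d\ge1$ and $a>0$.

**A.** There is a centred bounded $\xi\in LY_d(a)$ with ${\bf P}(|\xi|<d/(2a))=0$. Hence the radius in (1.2) and (4.2) is optimal up to the factor 12, and the distance in Corollary 6.2 is optimal up to the factor 4.

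**B.** For every matrix $\Sigma\ge0$ there is a centred $\xi\in LY_d(a)$ with $\nabla^2\phi=\Sigma$ and

$${\bf P}(|\xi|\le6d/a)\le e^{18d}\det(I+a^2\Sigma/d)^{-1/2}.$$

Hence the determinant in (1.2) is optimal up to a factor exponential in $d$.

**Proof.** **A.** Let $j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_{d/2-1}$. Let $\xi$ be uniform on the sphere of radius $R=j_1/a$. The product formula for Bessel functions gives

$$\Theta(\lambda)=\prod_k\Big(1+\frac{R^2(\lambda,\lambda)}{j_k^2}\Big).$$

At a zero $\theta+iy$ we have $|y|^2=|\theta|^2+j_k^2/R^2\ge a^2$. So $\xi\in LY_d(a)$.

The number $j_1^2$ is the first Dirichlet eigenvalue of the unit ball. If $f$ is the eigenfunction, then

$$d\int f^2=-2\int f\cdot(x,\nabla f)\le2\|f\|_2\|\nabla f\|_2=2j_1\int f^2.$$

Thus $j_1\ge d/2$, and $R\ge d/(2a)$. Note that $\phi^*(0)=0$.

**B.** Take the centred Gaussian vector with covariance $\Sigma$. It satisfies ${\bf E}\,e^{-t|\xi|^2/2}=\det(I+t\Sigma)^{-1/2}$. Apply Markov's inequality with $t=a^2/d$. Q.E.D.

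## 7. A unilateral Tauberian theorem.

We return to the setting of [14], in which only a lower bound for the MGF is given. Let $\nu:\mathbb R^d\to[-\infty,\infty)$ be any function which is finite somewhere, and let $\nu^*$ be its Young–Fenchel transform.

**Theorem 7.1.** Let $\xi\in LY_d(a)$ and $\nabla^2\phi\le\Sigma$. Put $R=6d/a$ and $c=\frac16\det(I+a^2\Sigma/d)^{-1/2}$.

**A.** Suppose that $\Theta(\theta)\ge e^{\nu(\theta)}$ for all $\theta\in\mathbb R^d$. Then for every $x$ and every Borel set $A$ containing the closed ball of radius $R$ around $x$,

$${\bf P}(\xi\in A)\ge c\,e^{-\nu^*(x)}.\tag{7.1}$$

In particular,

$${\bf P}(\xi_1\ge x_1,\dots,\xi_d\ge x_d)\ge c\,\exp\big(-\nu^*(x_1+R,\dots,x_d+R)\big).\tag{7.2}$$

**B.** Conversely, suppose that $\nu$ is finite and convex, and that (7.1) holds for all closed balls of radius $R$. Then

$$\Theta(\theta)\ge c\,e^{\nu(\theta)-R|\theta|},\qquad\theta\in\mathbb R^d.$$

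**Proof.** **A.** From $\phi\ge\nu$ we get $\phi^*\le\nu^*$. Apply (1.2).

**B.** For each $x$,

$$\Theta(\theta)\ge e^{(\theta,x)-R|\theta|}\,{\bf P}(|\xi-x|\le R)\ge c\,e^{(\theta,x)-\nu^*(x)-R|\theta|}.$$

Take the supremum over $x$ and use $\nu^{**}=\nu$. Q.E.D.

## 8. Final remarks.

**1.** The best constant in Corollary 6.2 lies between $j_1\ge d/2$ and $2d$. We do not know whether the sphere is extremal.

**2.** A linear change of variables transfers the results to tubes over ellipsoids. Step 3 in the proof of Theorem 3.1 uses that the normal to a sphere passes through its centre. For a tube over another convex body, our method therefore uses only an inscribed ellipsoid.

**3.** Some restriction on growth must accompany condition (i). A Poisson variable multiplied by a large constant has an MGF without zeros, and its support has large gaps. We do not know whether (ii) can be replaced, for instance, by the assumption that $\Theta$ has finite order.

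## References.

1. W. Banaszczyk. *New bounds in some transference theorems in the geometry of numbers.* Math. Ann. 296 (1993), 625–635.
2. O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.
3. N. G. de Bruijn. *The roots of trigonometric integrals.* Duke Math. J. 17 (1950), 197–226.
4. N. R. Chaganty and J. Sethuraman. *Multidimensional large deviation local limit theorems.* J. Multivariate Anal. 20 (1986), 190–204.
5. Y.-B. Choe, J. Oxley, A. Sokal and D. Wagner. *Homogeneous multivariate polynomials with the half-plane property.* Adv. Appl. Math. 32 (2004), 88–187.
6. G. Csordas, W. Smith and R. S. Varga. *Lehmer pairs of zeros, the de Bruijn–Newman constant $\Lambda$, and the Riemann hypothesis.* Constr. Approx. 10 (1994), 107–129.
7. W. F. Donoghue. *Monotone Matrix Functions and Analytic Continuation.* Springer, 1974.
8. R. Eldan. *Thin shell implies spectral gap up to polylog via a stochastic localization scheme.* Geom. Funct. Anal. 23 (2013), 532–569.
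9. A. Eremenko and A. Fryntov. *Stability in the Marcinkiewicz theorem.* arXiv:2106.14078.
10. L. Gurvits. *On multivariate Newton-like inequalities.* In: Advances in Combinatorial Mathematics, Springer, 2009, 61–78.
11. O. J. Heilmann and E. H. Lieb. *Theory of monomer-dimer systems.* Comm. Math. Phys. 25 (1972), 190–232.
12. P. Li and S.-T. Yau. *On the parabolic kernel of the Schrödinger operator.* Acta Math. 156 (1986), 153–201.
13. M. Michelen and J. Sahasrabudhe. *Central limit theorems and the geometry of polynomials.* arXiv:1908.09020.
14. E. Ostrovsky and L. Sirota. *Inversion of Tchebychev-Tchernov inequality.* arXiv preprint, November 2017.
15. W. Richter. *Multi-dimensional local limit theorems for large deviations.* Theory Probab. Appl. 3 (1958), 100–106.
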